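# On the Optimal Trajectory-wise Transfer Rates of Continuous-depth Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Solutions of Graph Neural Differential Equations (GNDEs) converge, uniformly in time and after relabeling the nodes, to the solution of a limit equation on a graphon. We study the best possible rate of this convergence over arbitrary graphons. For a Graph Neural Network (GNN) of finite depth, the rate is polynomial in the number $n$ of nodes. We show that GNDEs do not inherit it. For ReLU with constant or smooth filters, the optimal rate is exactly $(\log n)^{-3}$: random sampling attains it, and no choice of $n$-node graph does better in the worst case. The lower bound holds for almost every two-layer, one-hop network with nonzero velocity. More generally, the optimal rate is $(\log n)^{-(s+2)}$ when the first discontinuous derivative of a piecewise smooth activation has order $s$, and it is $\exp(-\Theta(\sqrt{\log n}))$ for tanh. For filters that are only continuous in time, the best exponent valid for all widths is $3/2$. We also show that the known exponent $1-b/2$ for $\{0,1\}$-valued graphons with boundary dimension $b$ cannot be improved by any choice of graphs or labelings.

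## 1 Introduction

The weights of a Graph Neural Network (GNN) do not depend on the number of nodes, so a network trained on a small graph can be run on a large one. This *size transferability* is usually explained by showing that the outputs on both graphs are close to the output of a limit network on a graphon (Ruiz et al., 2020; Keriven et al., 2020; Maskey et al., 2023).

Graph Neural Differential Equations (GNDEs) use a GNN as the velocity field of an ODE (Poli et al., 2019). Yan, Kulick and Tang (2025) introduced their limits, the Graphon-NDEs, and proved *trajectory-wise* convergence: one relabeling of the nodes makes the two solutions close at all times. Their theorem holds for every graphon but gives no rate. For regular graphons they obtain polynomial rates, comparable to those known for GNNs. This suggests the following question.

**Question (Optimal trajectory-wise rate).** *On an arbitrary graphon, how well can the trajectories of $n$ nodes represent the limiting trajectories, if the graph and the labeling are chosen freely? Does a GNDE inherit the rate of the GNN that defines its velocity?*

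The answer to the second part is no, and one example shows why. A two-layer ReLU network with one constant channel realizes the system

$$\partial_t y(u,t)=1,\qquad \partial_t x(u,t)=1+\int_0^1 W(u,v)\,\mathrm{ReLU}(y(v,t))\,dv,\qquad y(u,0)=-u .$$

Node $v$ becomes active at time $v$. Hence, for every graphon $W$,

$$\partial_t^3x(u,t)=W(u,t)\quad\text{for almost every }t\in[0,1]. \tag{1}$$

The trajectory of a node thus records its whole adjacency row, and it displays $k$ bits of that row at amplitude $k^{-3}$. A graph with $n$ nodes cannot represent all patterns of much more than $\log n$ bits. A finite-depth GNN avoids this problem because it retains only finitely many numbers per node.

**Overview of the results.**

- **Optimal rates.** We prove upper bounds for random samples of every graphon, and matching lower bounds against all $n$-node graphs (Table 1).
- **Generic networks.** For almost every two-layer, one-hop ReLU network of any width, either the velocity vanishes identically or the optimal rate is $(\log n)^{-3}$.
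- **Unweighted graphs.** The box-counting exponent of Yan et al. (2025) is optimal, even if the sampling scheme and the representative of the graphon are changed.
- **Size transferability.** The rates in Table 1 also govern the discrepancy between two independent finite samples.

| Model | Activation | Filters in time | Optimal rate |
|---|---|---|---|
| GNN | Lipschitz | not applicable | $O(n^{-c})$ |
| GNDE | Lipschitz | continuous | $O((\log n)^{-3/2})$, exponent sharp as the width grows |
| GNDE | ReLU, leaky ReLU | smooth | $\Theta((\log n)^{-3})$ |
| GNDE | ELU, softsign | smooth | $\Theta((\log n)^{-4})$ |
| GNDE | tanh | analytic | $\exp(-\Theta(\sqrt{\log n}))$ |

*Table 1: Worst-case rates over arbitrary graphons and over the networks in each class.*

### 1.1 Novelty and positioning to related work

The best uniform bound we can extract from earlier work is $O((\log n)^{-1/4})$. It combines the stability estimate of Yan et al. (2025) with the graphon-signal sampling lemma (Levie, 2023; Rauchwerger and Levie, 2025), as in the general scheme of Levin et al. (2025). That argument approximates the graphon itself, so it gives a logarithmic rate for finite-depth GNNs too and cannot separate the two models. We estimate the metric entropy of the node trajectories instead. We know of no earlier lower bound for this problem.

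Yan, Wang and Tang (2026) prove a rate of $n^{-1/2}$ on dense random graphs, up to logarithms, and extend it to sparse graphs. Like Keriven et al. (2020), they compare each sampled node with the limit solution at that node's latent position. This measures whether the sampled nodes evolve correctly. The error of Yan et al. (2025), which we study, also measures whether they represent the other nodes. An elementary estimate of the first kind is one of our ingredients (Lemma 8).

**Additional related works.** Bounding empirical transport distances by covering numbers goes back to Dudley (1969); see also Boissard and Le Gouic (2014). Logarithmic rates are familiar in the quantization of Gaussian and Itô processes (Luschgy and Pagès, 2002; He and Yuan, 2026), where they come from the driving noise. Here the dynamics are deterministic and each node has a finite-dimensional state, so the effect comes entirely from the graph. The box-counting analysis of graph limits originates with Medvedev (2014). Other borrowed tools are credited where they are used.

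## 2 Notation and Preliminary Concepts

Let $I=[0,1]$. We take the time horizon to be $[0,1]$ and assume $n\ge3$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. The norm of $W^{r,1}$ is the sum of the $L^1(0,1)$ norms of the derivatives of order at most $r$.

**Graphon-NDEs.** A graphon is a symmetric Borel function $W:I^2\to[0,1]$. Its operator is $T_Wf(u)=\int_IW(u,v)f(v)\,dv$, and $W(u,\cdot)$ is the *row* of $u$. For a bounded $f:I\to\mathbb R^F$ and filters $H_j^{(\ell)}\in\mathbb R^{F\times F}$, set

$$f^{(0)}=f,\qquad f^{(\ell)}=\sigma\Big(\sum_{j=0}^{K-1}H^{(\ell)}_jT_W^jf^{(\ell-1)}\Big),\qquad \mathrm{WNN}(f;W,H)=f^{(L)}.$$

Given a bounded Borel feature function $Z$, the Graphon-NDE is

$$\partial_tX(\cdot,t)=\mathrm{WNN}(X(\cdot,t);W,H(t)),\qquad X(\cdot,0)=Z. \tag{2}$$

We always make the two assumptions of Yan et al. (2025).

- **AS0.** The filters are continuous in time.
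- **AS1.** The activation $\sigma$ is Lipschitz and $\sigma(0)=0$.

The vector field is then globally Lipschitz in the supremum norm, so (2) has a unique solution. This solution, its hidden states and its pre-activations are bounded by a constant $M$ independent of $W$. We call $x_u=X(u,\cdot)$ the *trajectory* of $u$.

Constants $c,C>0$ may depend on the network and on a bound for $|Z|$, but never on $n$ or $W$. In Theorem 2 and Appendix A they depend on the filters only through a bound on their entries.

**Graphs and samples.** On an $n$-node graph $\mathcal G$ with node features, the GNDE is (2) with $T_W$ replaced by $S$, the adjacency matrix divided by $n$. We identify its solution $X_{\mathcal G}$ with a step function on $n$ equal intervals. The *sample* $\mathcal G_n$ has independent uniform positions $U_1,\dots,U_n$ and features $Z(U_i)$. Given the positions, distinct nodes $i,j$ are joined independently with probability $W(U_i,U_j)$.

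**Trajectory-wise distance.** For a set of times $\mathcal T$, define

$$\delta_{\mathcal T}(X,Y)=\inf_{(U,V)}\ \sup_{t\in\mathcal T}\big(\mathbb E|X(U,t)-Y(V,t)|^2\big)^{1/2},\qquad \delta=\delta_{[0,1]},$$

where the infimum is over couplings of two uniform variables on $I$. Gluing couplings gives the triangle inequality.

The distance $\delta$ is the $C([0,1];L^2)$ error of Yan et al. (2025), minimized over measure-preserving relabelings. Our lower bounds therefore apply to their error for every permutation and every representative. A uniform upper bound requires relabeling, since step functions on fixed grids can approximate $Z$ arbitrarily slowly.

Most lower bounds are stated for the quantization error

$$e_n(X)=\sup_\nu\ \inf_{y_1,\dots,y_n}\int_I\min_i\|x_u-y_i\|_{L^2(\nu)}\,du,$$

where $\nu$ ranges over probability measures on $[0,1]$ and the $y_i$ over continuous paths. Since a supremum in time dominates any average,

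$$\delta(X,X_{\mathcal G})\ge e_n(X)\quad\text{for every $n$-node graph }\mathcal G. \tag{3}$$

This holds for any features on $\mathcal G$, and even if a different model is run on it.

## 3 Main Results

### 3.1 Finite Depth

We first record the baseline.

**Proposition 1 (Polynomial rates, proof in Appendix A).** *If $\mathcal T$ consists of $m$ times, then for every graphon*

$$\mathbb E\,\delta_{\mathcal T}(X,X_{\mathcal G_n})\le Cn^{-1/(mF+4)}.$$

*The same bound holds with $m=L+1$ for an $L$-layer GNN, with layers in place of times.*

### 3.2 Continuous Filters

Our first theorem uses only the hypotheses AS0 and AS1 of the qualitative convergence theorem.

**Theorem 2 (Rates for continuous filters, proof in Appendices B and C).**

1. *For every graphon, $\mathbb E\,\delta(X,X_{\mathcal G_n})\le C(\log n)^{-3/2}$.*
2. *Let $\sigma=\mathrm{ReLU}$, $L=K=2$ and $F\ge3$. For every $n$ there are a $\{0,1\}$-valued graphon, a feature function and continuous filters, with all entries bounded by $1$, such that*
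$$e_n(X)\ge c(\log n)^{-\frac32-\frac2{F-2}}.$$

**Discussion.** Thus $3/2$ is the largest exponent valid for all widths. For a fixed width the two bounds differ, and we do not determine the exact exponent.

### 3.3 Piecewise Smooth Activations

- **AS2.** The real line is a union of finitely many closed intervals on each of which $\sigma$ is $C^\infty$, and $\sigma\in C^{s-1}\setminus C^s$ for an integer $s\ge1$. The filters are $C^{s+1}$ in time.

ReLU and leaky ReLU have $s=1$. The standard ELU and softsign have $s=2$.

**Theorem 3 (Optimal rates, proof in Appendices B and C).**

1. *Under AS2, every graphon satisfies $\mathbb E\,\delta(X,X_{\mathcal G_n})\le C(\log n)^{-(s+2)}$.*
2. *For every $\sigma$ as in AS2 there are constant filters with $F=3$, $L=K=2$, and an affine $Z$, with the following property. For every $n$, some $\{0,1\}$-valued graphon satisfies*
$$e_n(X)\ge c(\log n)^{-(s+2)}.$$
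*Moreover, a single such graphon satisfies $e_n(X)\ge c(\log n)^{-(s+2)}(\log\log n)^{-2}$ for all $n$.*

For ReLU, the lower bound does not require special filters.

**Theorem 4 (Generic ReLU networks, proof in Appendix C).** *Let $\sigma=\mathrm{ReLU}$, $L=K=2$ and $F\ge1$. For Lebesgue almost every choice of constant filters, one of the following holds.*

1. *The second layer has no positive entry, and the velocity vanishes identically.*
2. *For every $n$ there are a $\{0,1\}$-valued graphon and a feature function with $|Z|\le C$ such that $e_n(X)\ge c(\log n)^{-3}$.*

**Discussion.** By (3), random sampling is optimal up to a constant among all ways of choosing $n$-node graphs. The architecture in Theorem 4 is that of the GNDE block in the node classification experiments of Yan et al. (2025). Comparing with Theorem 2, rough time dependence of the filters can lower the ReLU exponent from $3$ to nearly $3/2$.

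### 3.4 Analytic Activations

- **AS3.** The activation is real-analytic, and the filters are real-analytic on a neighborhood of $[0,1]$.

**Theorem 5 (Rates for analytic networks, proof in Appendices B and C).**

1. *Under AS3, every graphon satisfies $\mathbb E\,\delta(X,X_{\mathcal G_n})\le Ce^{-c\sqrt{\log n}}$.*
2. *For $\sigma=\tanh$ there are constant filters with $F=3$, $L=K=2$, an affine $Z$ and a $\{0,1\}$-valued graphon such that $e_n(X)\ge e^{-C\sqrt{\log n}}$ for all $n$.*

**Discussion.** Analytic networks converge faster than any power of $1/\log n$, but they too can fail to have a polynomial rate.

### 3.5 Unweighted Graphs

For a $\{0,1\}$-valued graphon, let $W^+=\{W=1\}$. Suppose that $\partial W^+$ has upper box-counting dimension $b\in[1,2)$ and that $Z$ is Lipschitz. Yan et al. (2025) prove the rate $O(n^{-(1-b/2)+\epsilon})$, for every $\epsilon>0$, for graphs built on a grid. They observe that $b$ depends on the representative of the graphon and that their experiments converge faster.

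**Theorem 6 (Optimality of the box-counting exponent, proof in Appendix D).** *Fix the ReLU network and the affine feature function that give (1). For every $b\in(1,2)$ there is a $\{0,1\}$-valued graphon with $\overline{\dim}_{\mathrm B}\,\partial W^+\le b$ such that, for every $n$ and every $n$-node graph $\mathcal G$ with any features,*

$$\delta(X,X_{\mathcal G})\ge c\,n^{-(1-b/2)}(\log n)^{-7}.$$

**Discussion.** No sampling scheme or relabeling can guarantee a larger exponent in terms of $b$. For $b$ near $2$ this is again an effect of continuous depth, since Proposition 1 gives the rate $n^{-1/7}$ at each single time.

### 3.6 Size Transferability

**Corollary 7 (Two samples, proof in Appendix A).** *Let $\mathcal G_n$ and $\mathcal G'_m$ be independent samples with $m\ge n$. Then*

$$e_n(X)-Cm^{-1/2}\le\mathbb E\,\delta(X_{\mathcal G_n},X_{\mathcal G'_m})\le \mathbb E\,\delta(X,X_{\mathcal G_n})+\mathbb E\,\delta(X,X_{\mathcal G'_m}).$$

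In particular, for ReLU with smooth filters, the worst-case discrepancy is $\Theta((\log n)^{-3})$ as $n\to\infty$, even when $m=n$.

## 4 Implications and Future Work

**Required graph size.** In the worst case, trajectory-wise accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-1/3}))$ nodes for ReLU and $\exp(\Theta(\log^2(1/\varepsilon)))$ nodes for tanh. Polynomially many nodes suffice at finite depth.

**Scope of the lower bounds.** The obstruction concerns uses in which the trajectories on a small graph must stand in for those on a large one. The proofs of Theorems 2–4 need only $O(\log n)$ observation times. The distribution of terminal states still converges polynomially (Proposition 1), and so does the error at the sampled nodes (Lemma 8).

**Future directions.** We leave open the fixed-width exponent in Theorem 2 and the constant in the exponent in Theorem 5. It would also be useful to extend Theorem 4 to deeper networks and other activations.

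## Appendix A: Sampling Estimates

Write $Pf=(f(U_i))_{i\le n}$ and $\|\xi\|_n^2=n^{-1}\sum_i|\xi_i|^2$. Both lemmas in this appendix use standard arguments.

**Lemma 8.** *For every graphon, $\mathbb E\sup_t\|X_{\mathcal G_n}(t)-PX(\cdot,t)\|_n^2\le C/n$. The same bound holds for each layer of a GNN with input $PZ$.*

*Proof.* Let $f$ be bounded and deterministic. Then

$$(SPf-PT_Wf)_i=\frac1n\sum_{j\ne i}\big(nS_{ij}f(U_j)-T_Wf(U_i)\big)-\frac1nT_Wf(U_i).$$

Given $U_i$, the summands are independent and centered. Hence $\mathbb E\|SPf-PT_Wf\|_n^2\le\|f\|_\infty^2/n$. Also $\|S\|\le1$ and

$$S^jP-PT_W^j=\sum_{i<j}S^{j-1-i}(SP-PT_W)T_W^i .$$

By induction over the layers, each layer of the GNN with input $Pf$ differs from $Pf^{(\ell)}$ by at most $C/n$ in mean square.

Let $r(t)$ be the norm of this difference in the last layer, for $f=X(\cdot,t)$ and filters $H(t)$. The GNN is $C$-Lipschitz for $\|\cdot\|_n$, so Grönwall's inequality gives

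$$\sup_t\|X_{\mathcal G_n}(t)-PX(\cdot,t)\|_n\le C\int_0^1r(t)\,dt .$$

Square and take expectations. ∎

**Lemma 9.** *If the trajectories $x_u$ are covered by $N$ balls of radius $\varepsilon$ for the seminorm $\sup_{t\in\mathcal T}|\cdot|$, then $\mathbb E\,\delta_{\mathcal T}(X,X_{\mathcal G_n})\le C(\varepsilon+(N/n)^{1/4})$.*

*Proof.* The balls induce a Borel partition $D_1,\dots,D_N$ of $I$. Let $\mu_n$ be the empirical measure of the $U_i$, and put $\Delta=\frac12\sum_j\big||D_j|-\mu_n(D_j)\big|$. Then

$$\mathbb E\Delta\le\tfrac12\sum_j\sqrt{|D_j|/n}\le\tfrac12\sqrt{N/n}.$$

Couple a uniform $U$ with a uniform index $i$ so that $U$ and $U_i$ lie in the same cell with probability $1-\Delta$. At every time in $\mathcal T$, the root mean square distance between $x_U$ and $x_{U_i}$ is at most $2\varepsilon+2M\sqrt\Delta$. Now apply Lemma 8. ∎

*Proof of Proposition 1.* The values at $m$ times, or in $m$ layers, lie in a bounded subset of $\mathbb R^{mF}$. The proof of Lemma 9 therefore applies with $N\le(C/\varepsilon)^{mF}$. Take $\varepsilon=Cn^{-1/(mF+4)}$. ∎

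*Proof of Corollary 7.* The upper bound is the triangle inequality. For the lower bound, condition on $\mathcal G_n$ and let $y_1,\dots,y_n$ be its trajectories. Let $U_j'$ be the positions of $\mathcal G_m'$ and $P'$ their sampling operator. For every $\nu$,

$$\delta(X_{\mathcal G_n},X_{\mathcal G_m'})\ge\frac1m\sum_j\min_i\|x_{U_j'}-y_i\|_{L^2(\nu)}-\sup_t\|X_{\mathcal G'_m}(t)-P'X(\cdot,t)\|_m .$$

Take expectations, apply Lemma 8, and take the supremum over $\nu$. ∎

## Appendix B: Proofs of the Upper Bounds

Let $N(\varepsilon)$ be the covering number of $\{x_u:u\in I\}$ in the uniform norm. We prove that, for $\varepsilon\le1/2$,

$$\log N(\varepsilon)\le\begin{cases}C\varepsilon^{-2/3}&\text{in general},\\ C\varepsilon^{-1/(s+2)}&\text{under AS2},\\ C\log^2(1/\varepsilon)&\text{under AS3}.\end{cases}\tag{4}$$

Choosing $\varepsilon$ so that the right side equals $\frac12\log n$, Lemma 9 then gives part 1 of Theorems 2, 3 and 5. We use three classical results.

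- **(E1)** (Kolmogorov and Tikhomirov, 1959). The unit ball of $C^1[0,1]$ is covered by $\exp(C/\varepsilon)$ uniform balls of radius $\varepsilon\le1$.
- **(E2)** (Birman and Solomjak, 1967). For $r\ge2$, the unit ball of $W^{r,1}$ is covered by $\exp(C\varepsilon^{-1/r})$ uniform balls of radius $\varepsilon\le1$.
- **(E3)** Let $\mathcal F_0$ be a finite subset of a Hilbert space. Let $G$ be a standard Gaussian vector in its span, and put $\Gamma=\mathbb E\max_{f\in\mathcal F_0}|\langle G,f\rangle|$. Then the unit ball is covered by $\exp(C\Gamma^2/\eta^2)$ balls of radius $\eta$ for the seminorm $\max_{f\in\mathcal F_0}|\langle\cdot,f\rangle|$ (Pajor and Tomczak-Jaegermann, 1986). Moreover, if $N(\mathcal F_0,\rho)$ denotes the covering number in the Hilbert norm, then (Dudley, 1967)
$$\Gamma\le C\max_{f\in\mathcal F_0}\|f\|+C\int_0^\infty\sqrt{\log N(\mathcal F_0,\rho)}\,d\rho .$$

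*Proof of (4) in general.* Let $h$ bound the filter entries. For $\theta=(t,H)\in[0,1]\times[-h,h]^{LKF^2}$, let $f_\theta^{(\ell)}$ be the hidden states with input $X(\cdot,t)$ and filters $H$. They are bounded and $C$-Lipschitz in $\theta$ for the supremum norm.

Let $\mathcal F\subset L^2(I)$ consist of the channels of all $T_W^{j-1}f_\theta^{(\ell)}$ with $1\le j<K$ and $\ell<L$. It is bounded, and its covering numbers are polynomial in $1/\rho$, uniformly in $W$. Apply (E3) to a finite $\eta$-net $\mathcal F_0\subset\mathcal F$; then $\Gamma\le C$. The rows of $W$ lie in the unit ball of $L^2(I)$. We can therefore divide $I$ into $\exp(C\eta^{-2})$ classes such that any $u,u'$ in one class satisfy

$$\sup_{f\in\mathcal F}|\langle W(u,\cdot)-W(u',\cdot),f\rangle|\le C\eta,\qquad |Z(u)-Z(u')|\le\eta .$$

The velocity $x_u'(t)$ is a $C$-Lipschitz function of $x_u(t)$ and of the quantities

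$$T_W^jf^{(\ell)}_{(t,H(t))}(u)=\big\langle W(u,\cdot),T_W^{j-1}f^{(\ell)}_{(t,H(t))}\big\rangle,\qquad j\ge1 .$$

By Grönwall's inequality, $\|x_u-x_{u'}\|_{C^1}\le C\eta$ within a class. Applying (E1) in each class gives $\log N(\varepsilon)\le C(\eta^{-2}+\eta/\varepsilon)$ for $\varepsilon\le\eta\le1$. Take $\eta=\varepsilon^{1/3}$. ∎

*Proof of (4) under AS2.* Mollify $\sigma$ and subtract the value at $0$. The resulting activations converge uniformly to $\sigma$ and keep its Lipschitz bound. Uniformly in the mollifier, they satisfy

$$\max_{j\le s}\ \sup_{[-M,M]}|\sigma^{(j)}|+\int_{-M}^M|\sigma^{(s+1)}|\le C. \tag{5}$$

Their solutions converge uniformly to $X$ by Grönwall's inequality. By (E2), it therefore suffices to prove $\sup_u\|x_u\|_{W^{s+2,1}}\le C$ for smooth $\sigma$ satisfying (5). In that case $t\mapsto X(\cdot,t)$ is $C^{s+2}$ in the supremum norm.

We claim that, for $1\le r\le s+1$ and scalar $g$ with $|g|\le M$, the norm $\|\sigma\circ g\|_{W^{r,1}}$ is bounded in terms of $\|g\|_{W^{r,1}}$. For $s=1$ this is a known composition property; see Bourdaud (1991) and Savaré (1996).

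The derivatives of $g$ of order less than $r$ are bounded, and $g^{(r)}$ occurs at most once in each term of the chain rule. So (5) bounds every term in $L^1$, except $\sigma^{(s+1)}(g)(g')^{s+1}$ when $r=s+1$. For this term, put $\Psi(y)=\int_{-M}^y|\sigma^{(s+1)}|$ and integrate by parts:

$$\int_0^1|\sigma^{(s+1)}(g)|(g')^2=\big[\Psi(g)g'\big]_0^1-\int_0^1\Psi(g)g''\le C\big(\|g'\|_\infty+\|g''\|_1\big).$$

The remaining factor $|g'|^{s-1}$ is bounded, which proves the claim.

Write $[f]_r=\sup_u\|f(u,\cdot)\|_{W^{r,1}}$. Fubini's theorem gives $[T_Wf]_r\le[f]_r$, and multiplication by a filter is bounded for $r\le s+1$. Passing through the layers, $[X]_r\le C$ implies $[\partial_tX]_r\le C'$, and hence $[X]_{r+1}\le C''$. Starting from $[X]_1\le C$, we reach $[X]_{s+2}\le C$. ∎

*Proof of (4) under AS3.* The activation extends holomorphically, with bounded derivative, to a complex neighborhood of $[-M,M]$. The filters extend likewise near $[0,1]$.

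Fix $t_0\in[0,1]$. By induction over the layers, there is $\rho>0$, independent of $W$ and $t_0$, with the following property. All pre-activations stay in that neighborhood when $|t-t_0|\le\rho$ and the complex input is uniformly within $\rho$ of $X(\cdot,t_0)$. On this set the vector field is holomorphic, bounded and Lipschitz.

Picard iteration then extends every $x_u$ to a function that is holomorphic and bounded by $C$ on a disc $|t-t_0|\le\rho'$, with $\rho'$ uniform. By Cauchy's estimates, $x_u(t)=\sum_jc_j((t-t_0)/\rho')^j$ with $|c_j|\le C$. On $|t-t_0|\le\rho'/2$, the path is determined within $C\varepsilon$ by its first $\lceil\log_2(1/\varepsilon)\rceil$ coefficients, rounded to multiples of $\varepsilon$. A bounded number of such intervals covers $[0,1]$, which gives the bound. ∎

## Appendix C: Proofs of the Lower Bounds

**Lemma 10.** *Let $R\subset I$ be divided into sets $R_\omega$, $\omega\in\{\pm1\}^k$, of equal measure. Let $\lambda_1,\dots,\lambda_k$ be, up to sign, $r$-th order finite differences of one channel. Suppose that there are constants $m_j$ such that $(\lambda_j(x_u)-m_j)_{j\le k}$ takes a single value $V(\omega)$ on $R_\omega$. Suppose also that, for uniform $\omega$ and some $a,\bar a>0$,*

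$$|V(\omega)|\le\bar a\sqrt k,\qquad\mathbb E\langle\omega,V(\omega)\rangle\ge ak .$$

*If $k\ge8(\bar a/a)^2\log n$, then $e_n(X)\ge c_r|R|\,a$.*

*Proof.* Take any $v_1,\dots,v_n\in\mathbb R^k$. Projecting them onto the ball of radius $\bar a\sqrt k$ does not increase their distances to $V$, so assume that they lie in it. The maximal inequality for Rademacher sums gives

$$\mathbb E\max_i\langle\omega,v_i\rangle\le\bar a\sqrt{2k\log n}\le ak/2.$$

Since $\langle\omega,V\rangle\le\max_i\langle\omega,v_i\rangle+\sqrt k\min_i|V-v_i|$, it follows that $\mathbb E\min_i|V-v_i|\ge a\sqrt k/2$.

Let $\nu$ be uniform on the $k(r+1)$ evaluation times, counted with multiplicity. Then $\sum_j\lambda_j(x)^2\le4^rk(r+1)\|x\|_{L^2(\nu)}^2$ for every path $x$. Apply the preceding bound to $v_i=(\lambda_j(y_i)-m_j)_j$. ∎

**A three-channel network.** Fix real numbers $\zeta_0,\zeta_1,\eta$ with $\kappa:=\sigma(\zeta_1)\ne0$, and let $Z(u)=(\zeta_1,\ \zeta_0-\kappa u,\ 0)$. Let the first layer output $(\sigma(X_1),\sigma(X_2),0)$. Choose the second layer so that

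$$\partial_tX_1=0,\qquad\partial_tX_2=\sigma\big(\tfrac{\zeta_1}{\kappa}\sigma(X_1)\big),\qquad\partial_tX_3=\sigma\big(\tfrac{\zeta_1}{\kappa}\sigma(X_1)+\eta T_W\sigma(X_2)\big).$$

Then $X_1=\zeta_1$ and $X_2(u,t)=\zeta_0+\kappa(t-u)$. The third channel $x$ of a node with row $w$ satisfies

$$x'(t)=\sigma(\zeta_1+\eta g(t)),\qquad g(t)=\int_Iw(v)\phi(t-v)\,dv,\qquad\phi(z)=\sigma(\zeta_0+\kappa z). \tag{6}$$

For ReLU with $\zeta_0=0$ and $\zeta_1=\eta=1$, this gives (1).

Except in the proof of Theorem 4, we specify a graphon by giving the nodes in $(\frac12,1]$ rows supported in $[0,\frac12]$. We then extend it by symmetry and set it to zero elsewhere.

*Proof of Theorem 3, part 2.* Let $\zeta_0$ be a jump point of $\sigma^{(s)}$. Let $\zeta_1$ be a point near which $\sigma$ is smooth, with $\sigma(\zeta_1)\sigma'(\zeta_1)\ne0$. Then $\phi^{(s)}$ has a jump $J\ne0$ at $0$. Choose $\tau\le\frac12$ so small that $\phi$ is smooth on $[-\tau,0]$ and on $[0,\tau]$, with $\tau|\phi^{(s+1)}|\le|J|/8$ there. For a row $w$ supported in $[0,\tau]$ and almost every $t\in[0,\tau]$,

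$$g^{(s+1)}(t)=Jw(t)+\int_0^\tau w(v)\phi^{(s+1)}(t-v)\,dv ,$$

and the integral is at most $|J|/8$ in absolute value.

Put $r=s+2$. The derivatives of $g$ up to order $s+1$ are bounded independently of $w$, so $x^{(r)}=\eta\sigma'(\zeta_1)g^{(s+1)}+O(\eta^2)$. Fix a small $\eta$ for which $\beta=\eta\sigma'(\zeta_1)J$ is positive and

$$|x^{(r)}(t)-\beta w(t)|\le\beta/4\quad\text{for almost every }t\in[0,\tau]. \tag{7}$$

Divide $[0,\tau]$ into equal intervals $J_1,\dots,J_k$ and put $h=\tau/(rk)$. Give $R_\omega$ the row equal to $(1+\omega_j)/2$ on $J_j$. Let $\lambda_j$ be the $r$-th difference with step $h$ across $J_j$. It equals $h^r$ times a weighted average of $x^{(r)}$ over $J_j$. With $m_j=\beta h^r/2$, (7) gives

$$\beta h^r/4\le\omega_jV_j\le3\beta h^r/4 .$$

By Lemma 10, $e_n(X)\ge c|R|k^{-r}$ whenever $k\ge72\log n$.

For the first assertion, take $R=(\frac12,1]$ and $k=\lceil72\log n\rceil$. For the second, place disjoint blocks of measure $1/(4i^2)$, $i\ge1$, in $(\frac12,1]$, and use $k=2^i$ in block $i$. By (6), the blocks do not affect one another. Given $n$, use the least $i$ with $2^i\ge72\log n$. ∎

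*Proof of Theorem 4.* Write $A_\ell=H_0^{(\ell)}$ and $B_\ell=H_1^{(\ell)}$. The pre-activations $p=(A_1+B_1T_W)X$ and $q=(A_2+B_2T_W)\sigma(p)$ satisfy

$$\partial_tX=\sigma(q),\qquad\partial_tp=(A_1+B_1T_W)\sigma(q). \tag{8}$$

If $A_2$ and $B_2$ have no positive entry, then $q\le0$ and the velocity vanishes. Otherwise choose $y\in(0,\infty)^F$ such that $A_2y$ or $B_2y$ has a positive coordinate. By Fubini's theorem, for almost every such choice of filters, $A_1$ is invertible, $B_2$ has no zero entry, and

$$\gamma=A_1\sigma(B_2y)+B_1\sigma(A_2y)$$

has no zero coordinate. Choose channels $f,g$ as follows.

- *Case 1.* If $(A_2y)_f>0$ for some $f$, take this $f$ and any $g$.
- *Case 2.* Otherwise take $f,g$ with $(B_2)_{fg}>0$.

*Construction.* Take three disjoint sets: sources of measure $\eta$, clocks of measure $\eta$, and probes $R$ of measure $\eta^2$. Divide the clocks into equal cells $J_1,\dots,J_k$ and the probes into equal cells $R_\omega$. Join every source to every clock. Join $R_\omega$ to $J_j$ exactly when $w_j:=(1+\omega_j)/2$ equals $1$. There are no other edges.

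For small $\eta$, the operator $A_1+B_1T_W$ has a uniformly bounded inverse in the supremum norm. We may therefore prescribe $p(\cdot,0)$ while keeping $|Z|\le C$:

- on the sources it is $y$;
- on the probes it is $y$ in Case 1 and $-y$ in Case 2;
- on $J_j$, channel $g$ is $-\operatorname{sgn}(\gamma_g)\,\epsilon j/k$ and the other channels are $-1$;
- elsewhere it is $0$.

By (8), the functions $p$, $q$ and $\partial_tp$ are $C$-Lipschitz in time, with $C$ independent of $k$ and of the small parameters $\eta,\epsilon$.

*Crossing times.* Let $p_j(t)$ be channel $g$ of $p$ on $J_j$. At time $0$, we have $q=A_2y+O(\epsilon)$ on the sources and $q=\eta B_2y+O(\eta^2+\epsilon)$ on the clocks. Hence

$$p_j'(t)=\eta\gamma_g+O(\eta^2+\epsilon+t).$$

We fix $\eta$, then a time $\tau$, then $\epsilon$, each sufficiently small and independent of $k$. On $[0,\tau]$ we then have $c\le\operatorname{sgn}(\gamma_g)p_j'\le C$, with constants independent of $\epsilon$. Each $p_j$ has exactly one zero $t_j$ there, and $c\epsilon/k\le t_j\le\tau/2$. The other clock channels and all probe channels of $p$ keep their signs. In Case 1, $q_f$ stays positive on the probes.

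Exchange $J_j$ with $J_{j+1}$, and exchange the same two coordinates in the labels of the probes. This is an automorphism of $W$. It maps $p$ to another solution of (8), whose initial value is uniformly within $\epsilon/k$ of $p(\cdot,0)$. Grönwall's inequality gives $|(p_j-p_{j+1})'|\le C\epsilon/k$. Thus $p_j-p_{j+1}$ keeps its sign and has absolute value at least $\epsilon/(2k)$ on $[0,\tau]$. It follows that $t_{j+1}-t_j\ge c\epsilon/k$.

*Reading the bits.* In both cases $q_f\ge0$ on the probes during $[0,\tau]$. Channel $f$ of a trajectory in $R_\omega$ therefore satisfies

$$x'=(A_2\sigma(p))_f+(B_2)_{fg}\frac\eta k\sum_jw_j\sigma(p_j).$$

The first term has a $C$-Lipschitz derivative. So $x''$ is $C$-Lipschitz between the crossing times, and it jumps at $t_j$ by $w_j\beta_j$, where

$$\beta_j=(B_2)_{fg}\,\eta|p_j'(t_j)|/k,\qquad c/k\le|\beta_j|\le C/k .$$

Let $\lambda_j$ be the third difference centered at $t_j$ with step $h=c\epsilon/(3k)$. Then

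$$\lambda_j(x)-\tfrac38h^2\beta_j=\tfrac38h^2\beta_j\omega_j+O(h^3).$$

For small $\epsilon$, the error is at most half of the main term. After multiplying by $\operatorname{sgn}\beta_j$, Lemma 10 applies with $a$ and $\bar a$ both of order $k^{-3}$. Take $k=\lceil C\log n\rceil$. ∎

*Proof of Theorem 2, part 2.* We build many orthogonal cosines from ridge functions, an idea from approximation lower bounds for shallow networks (Barron, 1993; Makovoz, 1996).

Let $D=F-2$ and $Z(u)=(1,z(u),0)$. Here $z:I\to[0,1]^D$ is a Borel map that sends the uniform distribution on $[0,\frac12]$ to the uniform distribution on the cube. Only the last channel moves. The first layer computes $1$ and $(\theta(t)\cdot z-\alpha(t))_+$, where $\theta(t)\in[0,1/D]^D$ and $\alpha(t)\in[0,1]$. The second layer adds the first unit to $\beta(t)$ times the aggregate of the second, where $|\beta|\le1$. This sum is positive. A node with row $w(z(v))$, $v\le\frac12$, thus satisfies

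$$x'(t)=1+\frac{\beta(t)}2\int_{[0,1]^D}w(z)\,(\theta(t)\cdot z-\alpha(t))_+\,dz .$$

Let $\xi_1,\dots,\xi_k$ enumerate $\{1,3,\dots,2Q-1\}^D$, so that $k=Q^D$. Put $\Lambda=2QD$ and $\chi_j(z)=\cos(2\pi\xi_j\cdot z)$. On the $j$-th time interval of length $1/k$, take

$$\theta=\xi_j/\Lambda,\qquad\alpha(t)=kt-j+1,\qquad\beta(t)=\cos(2\pi\Lambda\alpha(t)).$$

For $y\in[0,1]$,

$$\int_0^1\cos(2\pi\Lambda\alpha)(y-\alpha)_+\,d\alpha=\frac{1-\cos(2\pi\Lambda y)}{(2\pi\Lambda)^2}.$$

The increment of $x$ over the $j$-th interval is therefore

$$\lambda_j(x)=\frac1k+\gamma\Big(\int w-\langle w,\chi_j\rangle\Big),\qquad\gamma=\frac1{2k(2\pi\Lambda)^2}.$$

Take $R=(\frac12,1]$, and on $R_\omega$ let $w$ be the indicator of $\{\sum_j\omega_j\chi_j<0\}$. This sum is nonzero almost everywhere, and shifting $z_1$ by $\frac12$ modulo $1$ reverses its sign. So $\int w=\frac12$, and we may take $V_j=-\gamma\langle w,\chi_j\rangle$.

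Bessel's inequality gives $|V|\le\gamma/2$. Khintchine's inequality and $\sum_j\chi_j^2\le k$ give

$$\mathbb E\langle\omega,V\rangle=\frac\gamma2\,\mathbb E\Big\|\sum_j\omega_j\chi_j\Big\|_1\ge\frac{\gamma}{2\sqrt2}\int\Big(\sum_j\chi_j^2\Big)^{1/2}\ge\frac{\gamma\sqrt k}{4\sqrt2}.$$

Make the filters continuous by interpolating on very short intervals around their jumps. This changes $V$ arbitrarily little, so Lemma 10 applies with $\bar a=\gamma/\sqrt k$ and $a=\bar a/6$. For the least $Q$ with $Q^D\ge288\log n$, we obtain $e_n(X)\ge ck^{-3/2-2/D}$ with $k\le C\log n$. ∎

*Proof of Theorem 5, part 2.* Use (6) with $\zeta_0=0$ and $\zeta_1=\eta=1$, so that $\kappa=\tanh1$. For $m\ge1$, put $v_j=(j-1)/(2m)$, $1\le j\le m$. We first show that

$$\max_{t\in[0,1]}\Big|\sum_{j=1}^md_j\tanh(\kappa(t-v_j))\Big|\ge e^{-C_0m}\max_j|d_j|. \tag{9}$$

With $z=e^{2\kappa t}$ and $a_j=e^{2\kappa v_j}$, the sum equals $\Pi(z)/\prod_j(z+a_j)$ for a polynomial $\Pi$ of degree at most $m$. Moreover,

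$$|\Pi(-a_j)|=2a_j|d_j|\prod_{i\ne j}|a_i-a_j|\ge|d_j|\Big(\frac\kappa m\Big)^{m-1}(j-1)!\,(m-j)!\ge e^{-Cm}|d_j| .$$

Chebyshev's bound for polynomial growth outside an interval gives $|\Pi(-a_j)|\le e^{Cm}\max_{[1,e^{2\kappa}]}|\Pi|$. The denominator is at most $e^{Cm}$ on that interval. This proves (9).

Let $\varrho=e^{-C_1m}$, with $C_1$ so large that $4m\varrho\le2^{-m}e^{-C_0m}$ for all $m$. Consider the $2^{m^2}$ rows

$$w=\sum_j\mathbf 1_{[v_j,\,v_j+\alpha_j\varrho]},\qquad\alpha_j\in2^{-m}\{1,\dots,2^m\}.$$

For each of them, $g$ is within $m\varrho^2$ of $\varrho\sum_j\alpha_j\tanh(\kappa(t-v_j))$. By (9), distinct rows give functions $g$ at uniform distance at least $\frac12\varrho\,2^{-m}e^{-C_0m}$.

Since $\tanh'\ge c$ on $[0,2]$, the difference $\Delta$ of the corresponding third channels satisfies $\|\Delta'\|_\infty\ge\gamma:=e^{-C_2m}$. Also $|\Delta''|\le2$. So $\Delta'$ has constant sign and absolute value at least $\gamma/2$ on an interval of length $\gamma/4$. Hence $\|\Delta\|_{L^2}\ge c\gamma^{5/2}\ge e^{-C_3m}$.

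For each $m$, distribute these rows equally over a block of measure $1/(4m^2)$, with the blocks disjoint in $(\frac12,1]$. Given $n$, take $m=\lceil\sqrt{\log_2(2n)}\rceil$. Each of $n$ given paths is at distance less than $\frac12e^{-C_3m}$ from at most one of the $2^{m^2}\ge2n$ third channels. Therefore $e_n(X)\ge e^{-C_3m}/(16m^2)$. ∎

## Appendix D: Proof of Theorem 6

*Construction.* Divide $(\frac12,1)$ into consecutive intervals $R_m$, $m\ge1$, with lengths proportional to $m^{-1/(b-1)}$. Let $J_i\subset[0,\frac12]$ be consecutive intervals of length $1/(4i^2)$. Take a prefix-free binary code in which the word for $m$ starts with $1$ and has length at most $2\log_2m+2$. The gamma code of Elias (1975), preceded by a $1$, has these properties. The row of $u\in R_m$ equals the $i$-th bit of this word on $J_i$, and vanishes elsewhere.

*Dimension.* Fix a mesh size $\varepsilon$ and let $m_*=\lceil\varepsilon^{-(b-1)}\rceil$. For $m\le m_*$, the part of $W^+$ over $R_m$ consists of $O(\log(2m_*))$ rectangles. Together their boundaries meet $O(m_*\varepsilon^{-1}\log(2m_*))$ mesh squares. The remaining strips lie in a band of width $O(\varepsilon^{2-b})$, which meets $O(\varepsilon^{-b})$ squares. Symmetrizing at most doubles these counts. Hence $\overline{\dim}_{\mathrm B}\,\partial W^+\le b$.

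*Separation.* Let $u\in R_m$ and $u'\notin R_m$. Their rows differ by the constant $\pm1$ on some $J_i$ with $i\le2\log_2m+2$. This follows from the prefix property if $u'$ lies in another strip, and from the leading bit otherwise. By (1), the difference of their third channels on $J_i$ is a cubic with leading coefficient $\pm\frac16$. Thus

$$\|x_u-x_{u'}\|_{L^2(0,1)}\ge c|J_i|^{7/2}\ge c(\log(2m))^{-7}. \tag{10}$$

*Lower bound.* Let $m_0$ be the least index with $|R_{m_0}|\le1/(2n)$, and put $R=\bigcup_{m_0\le m\le2m_0}R_m$. Then $m_0$ is of order $n^{b-1}$, and $|R|\ge cn^{-(2-b)}$. For these strips, the right side of (10) is at least $\rho:=c(\log n)^{-7}$.

Let $y_1,\dots,y_n$ be the trajectories on $\mathcal G$. Take any coupling of a uniform $U$ with a uniform index $\iota$, and let $E$ be the event $\|x_U-y_\iota\|_{L^2}\ge\rho/2$.

Suppose that $y_i$ is at distance less than $\rho/2$ from $x_u$ for some $u\in R$. By (10), every node whose trajectory is that close to $y_i$ lies in the strip of $u$. This strip has measure at most $1/(2n)$, while $\mathbb P(\iota=i)=1/n$. Hence

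$$\mathbb P(E^c,\iota=i)\le\mathbb P(E,\iota=i).$$

Summing over all such $i$ gives $\mathbb P(U\in R,\,E^c)\le\mathbb P(E)$, and so $\mathbb P(E)\ge|R|/2$. The supremum in time dominates the time average, and the coupling was arbitrary. Therefore

$$\delta(X,X_{\mathcal G})^2\ge\frac{|R|\rho^2}8\ge c\,n^{-(2-b)}(\log n)^{-14}.\qquad\blacksquare$$
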